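# How the Link Rate Function Sets the Speed of Max-min Fairness Rate Control: Elasticity Characterization and Worst-Case Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Perron-Frobenius algorithm of Cai, Tan and Low for weighted max-min rate fairness converges geometrically on each fixed wireless network. How many iterations does it need on the worst network, and does the link rate function matter? We start the algorithm from equal signal-to-noise ratios (SNRs) and count the iterations needed to reach a fixed fraction of the optimal rate. The worst case is taken over networks of any size with peak SNR at most $S$ and optimal SINRs in a fixed compact range. As $S\to\infty$, the count is $\Theta(S)$ for the CDMA rate function and $(1+o(1))(\log S)/B$, with $B$ explicit, for the Shannon capacity. For the piecewise linear function of Cai, Tan and Low it is $\Theta(\log^2S)$, provided that the lowest optimal SINR and its target lie on a common piece other than the first. Among twice continuously differentiable rate functions with elasticity $xC'(x)/C(x)$ in $(0,1]$, the count is $O(\log S)$ for every range and fraction if and only if the elasticity is strictly decreasing. When the links are equally loaded, a decrease anywhere between the target and the optimal SINR is enough.

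**Index Terms**—Max-min fairness, power control, nonlinear Perron-Frobenius theory, iteration complexity, Krasnoselskii-Mann iteration

## I. INTRODUCTION

A power control algorithm is useful only if it delivers good rates before the channel changes. Each iteration costs a round of measurements, so the number of iterations matters as much as the limit. This is especially so when interference dominates noise, because noise is what makes the standard iterations contract uniformly.

Cai, Tan and Low [1] (see also [2]) solve the weighted max-min flow rate problem with a parameter-free iteration. Each link multiplies its power by the ratio of its load to its current rate, and the powers are then normalized. They prove geometric convergence using nonlinear Perron-Frobenius theory [3], [4]. On a four-link example, they observe rapid convergence for the CDMA, Shannon and piecewise linear rate functions alike.

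Geometric convergence is known for many related power control iterations [5], [6], [7], [8] and for broad classes of order-preserving maps [9], [10], with constants that depend on the instance. The closest bound we know that is free of both dimension and spectral gap is that of Gaubert and Stott [11]. It concerns iterations damped by a fixed geometric mean and rests on the $O(1/\sqrt k)$ estimate of Baillon and Bruck [12], which is sharp for general nonexpansive maps [13]. At peak SNR $S$ it gives $O(\log^2S)$ iterations, but none of the three rate functions in [1] supplies fixed damping. Anchoring the iterates to the starting point gives an $O(1/k)$ residual [14], at the price of changing the algorithm.

In this paper, we ask how the rate function governs the worst-case speed of the unchanged algorithm. We fix the target fraction and a compact range of optimal SINRs, start from equal SNRs, and let $S$ grow. Our contributions are the following:

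1. For twice continuously differentiable rate functions with elasticity in $(0,1]$, we show that $O(\log S)$ iterations always suffice exactly when the elasticity is strictly decreasing. For equal loads, we identify three regimes, determined by the elasticity between the target and the optimal SINR alone.
2. We show that the three rate functions of [1] have three different worst-case orders: $S$ for CDMA, $\log S$ for Shannon, and $\log^2S$ for the piecewise linear function operated within a piece other than the first. For the Shannon capacity we find the exact leading constant.

The guiding analogy is Lax's distinction between genuinely nonlinear and linearly degenerate waves [15]. A power imbalance can travel through a network like a wave. Decreasing elasticity dissipates the wave quickly, whereas the effect of increasing elasticity can be canceled by a suitable interference pattern. The proofs also borrow Lindley's queue recursion [16] and the device of doubling the time variable [17].

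Section II gives the model. Section III-A rewrites the algorithm in logarithmic coordinates, Section III-B treats general rate functions, and Section III-C treats the three functions of [1]. Section IV gives examples and Section V concludes. The appendix contains two auxiliary upper bounds and the worst-case networks.

We use the following notation.

- Vectors and matrices are in boldface, and $\circ$ is the entrywise product.
- Inequalities, minima, exponentials and addition of a scalar act entrywise on vectors.
- Logarithms are natural, and $t_+=\max\{t,0\}$.
- Asymptotic notation refers to $S\to\infty$. Its constants may depend on the quantities $C,\gamma,\bar\gamma,\eta$ of Section II, but never on the network.

## II. SYSTEM MODEL

We follow the model of [1]. There are $L\ge2$ links, a routing matrix $\mathbf R$ and positive flow weights $\boldsymbol\nu$. Idle links are discarded, so each link has a positive *load* $w_l=(\mathbf R\boldsymbol\nu)_l$. Under the powers $\mathbf p$, the signal-to-interference-plus-noise ratio of link $l$ is
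$$\mathsf{SINR}_l(\mathbf p)=\frac{p_l}{(\mathbf{Fp})_l+v_l}.$$
Here $F_{ll}=0$, while $F_{lj}>0$ for $j\ne l$ and $v_l>0$ are the cross gains and the noise power divided by the direct gain.

The power constraints are $\mathbf{Dp}\le\bar{\mathbf p}$, where $\bar{\mathbf p}>\mathbf 0$ and $\mathbf D$ is nonnegative with no zero column. We write them as $\|\mathbf p\|\le1$, where $\|\mathbf p\|=\max_i(\mathbf{Dp})_i/\bar p_i$. The *peak SNR* is the maximum of $p_l/v_l$ over all links and feasible powers.

Link $l$ has rate $C(\mathsf{SINR}_l(\mathbf p))$. The following conditions are assumed throughout.

- **C1.** $C$ is continuous on $[0,\infty)$ and $C(0)=0$.
- **C2.** On compact subsets of $(0,\infty)$, $C$ is piecewise continuously differentiable with positive one-sided derivatives.
- **C3.** $x/C(x)$ is non-decreasing.

These adapt the conditions of [1] to allow breakpoints and power laws. They imply that the *elasticity*
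$$E(x)=\frac{xC'(x)}{C(x)}$$
lies in $(0,1]$. Statements about $E$ refer to points where $C$ is differentiable. The three examples of [1] are:

- **M1** (CDMA): $C(x)=x$.
- **M2** (Shannon): $C(x)=\log(1+x)$.
- **M3** (piecewise linear): $C$ has slope $(9/10)^i$ on $[i,i+1]$ for $i=0,1,\ldots$

The flow rates $\tau\boldsymbol\nu$ are supported when $\tau w_l\le C(\mathsf{SINR}_l(\mathbf p))$ for every $l$. Let $\tau_*$ be the largest such $\tau$ over feasible powers, let $\mathbf p_*$ attain it, and put $\gamma_l=\mathsf{SINR}_l(\mathbf p_*)$. Lemmas 2 and 3 of [1], whose proofs use only continuity and strict monotonicity of $C$, give
$$\|\mathbf p_*\|=1,\qquad C(\gamma_l)=\tau_*w_l\quad\forall\,l.\tag{1}$$
Conversely, a positive vector $\mathbf p_*$ satisfying (1) is optimal. Indeed, under any feasible $\mathbf p$, a link minimizing $p_l/p_{*l}$ has SINR at most $\gamma_l$.

**Algorithm 1** (Algorithm 2 of [1], started from equal SNRs): Set $\mathbf p(0)=\mathbf v/\|\mathbf v\|$. For $k=0,1,\ldots$:

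1) Allocate the flow rates $\tau(k)\boldsymbol\nu$, where $\tau(k)=\min_lC(\mathsf{SINR}_l(\mathbf p(k)))/w_l$.
2) Compute $f_l=w_lp_l(k)/C(\mathsf{SINR}_l(\mathbf p(k)))$ for every $l$.
3) Set $\mathbf p(k+1)=\mathbf f/\|\mathbf f\|$.

**Definition 1:** Fix $0<\gamma\le\bar\gamma<\infty$ and $\eta\in(0,1)$. Let $\mathcal N(S)$ be the set of networks, of any size, with peak SNR at most $S$ and $\gamma_l\in[\gamma,\bar\gamma]$ for all $l$. The *worst-case iteration count* $N(S)$ is the least $k$ such that $\tau(k)\ge\eta\tau_*$ on every network in $\mathcal N(S)$.

By (1), the case $\bar\gamma=\gamma$ is that of equal loads. We write
$$\epsilon=\log(1/\eta),\qquad\Delta=\log(S/\gamma),\qquad x_\eta=C^{-1}(\eta C(\gamma)).$$
Thus $x_\eta$ is the target SINR of a link whose optimal SINR is $\gamma$.

## III. WORST-CASE ITERATION COUNT FOR WEIGHTED MAX-MIN FAIRNESS

### A. The Iteration in Logarithmic Coordinates

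For $g>0$, define
$$H_g(q)=\log\frac{C(g)}{C(ge^{-q})},\qquad\Lambda_g=H_g^{-1},\qquad\psi_g(r)=\Lambda_g(r)-r.$$
We have $H_g(0)=0$ and $H_g'(q)=E(ge^{-q})\in(0,1]$. The domain of $\Lambda_g$ contains $[0,\infty)$, and $\psi_g$ is non-decreasing with derivative $1/E-1$. We use the subscript $l$ when $g=\gamma_l$, and no subscript when $g=\gamma$. Note that $E$ is non-decreasing on $(x_\eta,\gamma)$ if and only if $\psi$ is convex on $(0,\epsilon)$.

For $\mathbf u\in\mathbb R^L$, let
$$J_l(\mathbf u)=\log\Big[\frac{\gamma_l}{p_{*l}}\Big((\mathbf F(\mathbf p_*\circ e^{\mathbf u}))_l+v_l\|\mathbf p_*\circ e^{\mathbf u}\|\Big)\Big],$$
$$T_l(\mathbf u)=u_l+H_l(J_l(\mathbf u)-u_l).$$
Set $u_l(0)=\log(Sv_l/p_{*l})$ and $\mathbf u(k+1)=\mathbf T(\mathbf u(k))$. Define the *deficits* $\mathbf d(k)=\mathbf u(k+1)-\mathbf u(k)$ and $\bar d(k)=\max_ld_l(k)$. Then
$$J_l(\mathbf u(k))=u_l(k)+\Lambda_l(d_l(k))=u_l(k+1)+\psi_l(d_l(k)).\tag{2}$$

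**Lemma 1:** The following hold on every network in $\mathcal N(S)$.

(a) The vector $\mathbf p(k)$ is proportional to $\mathbf p_*\circ e^{\mathbf u(k)}$, and $\bar d(k)=\log(\tau_*/\tau(k))$.

(b) The maps $\mathbf J$ and $\mathbf T$ preserve order, commute with adding scalars, and fix $\mathbf 0$. Consequently, $\mathbf T$ is nonexpansive in $\|\cdot\|_\infty$, the sequence $\bar d(k)$ is non-increasing, and the intervals $[\min_lu_l(k),\max_lu_l(k)]$ are nested subsets of $[0,\Delta]$.

(c) For each pair $(\mathbf u,l)$, there is a probability vector $\boldsymbol\pi$ such that
$$\log\sum_j\pi_je^{u'_j-u_j}\le J_l(\mathbf u')-J_l(\mathbf u)\quad\forall\,\mathbf u'.\tag{3}$$

*Proof of Lemma 1:* If $\mathbf p$ is the normalization of $\mathbf p_*\circ e^{\mathbf u}$, then $\mathsf{SINR}_l(\mathbf p)=\gamma_le^{u_l-J_l(\mathbf u)}$. By (1),
$$T_l(\mathbf u)-u_l=\log\frac{\tau_*w_l}{C(\mathsf{SINR}_l(\mathbf p))},$$
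and (a) follows by induction.

The three properties in (b) are immediate for $\mathbf J$. They pass to $\mathbf T$ because $x+H_l(y-x)$ is non-decreasing in both $x$ and $y$. As in [18], they imply
$$\max_l\big(T_l(\mathbf u)-T_l(\mathbf u')\big)\le\max_l(u_l-u'_l).$$
The remaining claims follow, using $\gamma v_l\le p_{*l}\le Sv_l$ at $k=0$.

For (c), observe that $e^{J_l}$ is a maximum of finitely many nonnegative linear forms in $e^{\mathbf u}$. Choose a form $\sum_ja_je^{u_j}$ attaining the maximum at $\mathbf u$, and put $\pi_j=a_je^{u_j-J_l(\mathbf u)}$. ∎

Hence $N(S)\le k$ if and only if $\bar d(k)\le\epsilon$ on every network in $\mathcal N(S)$.

We record some facts about M2. With $y=\log(1+g)$ and $t=ye^{-r}$, we have $\Lambda_g'(r)=t/(1-e^{-t})$. So $\Lambda_g$ is strictly concave, and
$$B_g(r):=\frac{\Lambda_g(r)}{\Lambda_g'(r)}-r=\int_0^r\Big(\frac{\Lambda_g'(s)}{\Lambda_g'(r)}-1\Big)ds\tag{4}$$
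is positive and increasing in $r>0$. It is also increasing in $g$. To see this, let $\chi(t)=t/(e^t-1)$, which is decreasing. The logarithmic derivative in $y$ of the ratio in the integrand is $(\chi(ye^{-r})-\chi(ye^{-s}))/y$, which is positive for $s<r$.

### B. General Link Rate Functions

The next lemma is the main step. It says that a single failure of convexity of $\psi_g$, shared by all the links, forces a logarithmic iteration count.

**Lemma 2:** Suppose there are $0\le b'<b<\epsilon$, $t_0\in(0,b-b')$, $\kappa>1$, and positive numbers $m_g$ bounded above and away from zero, such that
$$\psi_g(b)-\psi_g(b-t)\le m_gt,\qquad\psi_g(b-t)-\psi_g(b')\ge\kappa^2m_g(b-b')\tag{5}$$
for all $g\in[\gamma,\bar\gamma]$ and $t\in[0,t_0]$. Then $N(S)=O(\Delta)$.

*Proof of Lemma 2:* We feed the deficits of each link into two virtual queues, served at rates $b$ and $b'$. We then show that a function of the two backlogs contracts.

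For $a\ge0$, define
$$\mathbf W^a(0)=\mathbf u(0),\qquad\mathbf W^a(k+1)=(\mathbf W^a(k)+\mathbf d(k)-a)_+.$$
The vectors $\hat{\mathbf u}(k)=\mathbf u(k)-\mathbf W^a(k)$ satisfy $\hat{\mathbf u}(0)=\mathbf 0$ and $\hat{\mathbf u}(k+1)=\min\{\hat{\mathbf u}(k)+a,\mathbf u(k+1)\}$.

First, we show that $\mathbf T(\hat{\mathbf u}(k))\le\hat{\mathbf u}(k+1)$. This is clear for $k=0$. If it holds for $k$, then Lemma 1(b) gives
$$\mathbf T(\hat{\mathbf u}(k+1))\le\min\{\mathbf T(\hat{\mathbf u}(k))+a,\mathbf u(k+2)\}\le\hat{\mathbf u}(k+2).$$
In particular $\mathbf T(\hat{\mathbf u}(k))\le\hat{\mathbf u}(k)+a$, that is, $J_l(\hat{\mathbf u}(k))\le\hat u_l(k)+\Lambda_l(a)$.

Fix $k$ and $l$. Put $r=d_l(k)$, and take $\boldsymbol\pi$ from Lemma 1(c) for $(\mathbf u(k),l)$. If $W_l^a(k+1)>0$, then (2) and (3) with $\mathbf u'=\hat{\mathbf u}(k)$ give
$$\begin{aligned}-\log\sum_j\pi_je^{-W_j^a(k)}&\ge W_l^a(k)+\Lambda_l(r)-\Lambda_l(a)\\&=W_l^a(k+1)+\psi_l(r)-\psi_l(a).\end{aligned}\tag{6}$$

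Next, let $h=b-b'$, $K=\kappa h/t_0$ and $0<\lambda\le1/(K+1)$. Define
$$\Psi(x,y)=(e^{K\lambda x}-1)e^{\lambda y},\qquad V(k)=\max_j\Psi\big(W_j^b(k),W_j^{b'}(k)\big)\ge0.$$
In the coordinates $X=e^{-x}$ and $Y=e^{-y}$, the set $\mathcal U=\{(x,y)\in\mathbb R^2:\Psi(x,y)\le V(k)\}$ is given by
$$X^{K\lambda}+V(k)X^{K\lambda}Y^\lambda\ge1.$$
The left side is non-decreasing and concave in $(X,Y)$. Thus $\mathcal U$ is closed under decreasing $x$ or $y$, and is convex in $(X,Y)$.

Now suppose that $x=W_l^b(k+1)>0$, and put $y=W_l^{b'}(k+1)\ge x$. The set $\mathcal U$ contains both
$$(x+b-r,\;y+b'-r)\quad\text{and}\quad\big(x+\psi_l(r)-\psi_l(b),\;y+\psi_l(r)-\psi_l(b')\big).$$
The first point is the pair of backlogs of link $l$ at time $k$. For the second, average the backlog pairs of all links with the weights $\boldsymbol\pi$ in the coordinates $(X,Y)$, and apply (6).

Let $t=t_0(1-e^{-K\lambda x})$ and $m=m_{\gamma_l}$. If $r\le b-t$, the first point shows that $(x+t,y-h)\in\mathcal U$. If $r>b-t$, the second point and (5) show that $(x-mt,y+\kappa^2mh)\in\mathcal U$. For every real $s$,
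$$e^{K\lambda(x+st)}-1\ge e^{K\lambda x}(1+K\lambda st)-1=(e^{K\lambda x}-1)(1+\kappa\lambda hs).$$
Taking $s=1$ or $s=-m$, we obtain
$$V(k)\ge\Psi(x,y)\min\big\{(1+\kappa\lambda h)e^{-\lambda h},\;(1-\kappa\lambda mh)e^{\kappa^2\lambda mh}\big\}.$$

Both terms in the minimum equal $1$ at $\lambda=0$, where their derivatives are $(\kappa-1)h$ and $\kappa(\kappa-1)mh$. We can therefore fix $\lambda>0$ and $\rho<1$, independently of the network, so that the minimum is at least $1/\rho$. Links with $x=0$ have $\Psi(x,y)=0$, so $V(k+1)\le\rho V(k)$.

Finally, $V(0)\le e^\Delta$ and $d_l(k)-b\le W_l^b(k+1)\le V(k+1)/(K\lambda)$. Hence
$$\bar d(k)\le b+\rho^{k+1}e^\Delta/(K\lambda),$$
which is at most $\epsilon$ after $O(\Delta)$ iterations. ∎

The next two lemmas are proved in the appendix. Lemma 3(b) has the order of the Baillon-Bruck bound, but it needs damping only on one interval of SINRs.

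**Lemma 3:**

(a) $N(S)=O(S)$.

(b) Suppose there are $0<b_0<b_1\le\epsilon$ and $c\in(0,1]$ such that $\psi_g'\ge c$ on $(b_0,b_1)$ for all $g\in[\gamma,\bar\gamma]$. Then $N(S)=O(\Delta^2)$.

**Lemma 4:** Let $0<x'<x_\eta$. The following hold for every $\bar\gamma\ge\gamma$.

(a) $N(S)=\Omega(\Delta)$.

(b) If $E$ is non-decreasing on $(x',\gamma)$, then $N(S)=\Omega(\Delta^{4/3}/\log\Delta)$.

(c) If $C(x)/C(\gamma)$ equals $(x/\gamma)^\alpha$ on $(x',\gamma)$, or equals $1-\alpha+\alpha x/\gamma$ there, with $0<\alpha<1$, then $N(S)=\Omega(\Delta^2)$.

(d) If $E\equiv1$ on $(x',\gamma)$, then $N(S)=\Omega(S)$.

(e) For M2, $\liminf N(S)/\Delta\ge1/B_\gamma(\epsilon)$.

**Theorem 1:** Suppose $C$ satisfies C1-C3 and is twice continuously differentiable on $(0,\infty)$. Then $N(S)=O(\log S)$ for every choice of $\gamma,\bar\gamma,\eta$ if and only if $E$ is strictly decreasing.

*Proof of Theorem 1:* Suppose $E$ is strictly decreasing. Then $E<1$, so $\psi_g'(r)$ is positive, strictly decreasing in $r$, and jointly continuous in $(g,r)$. Take $b'=0$ and $b=\epsilon/2$. We have $\psi_g(b)>b\psi_g'(b)>0$. By compactness, there is $\kappa>1$ with $\psi_g(b)\ge\kappa^4b\psi_g'(b)$ for all $g\in[\gamma,\bar\gamma]$. With $m_g=\kappa\psi_g'(b)$, uniform continuity gives (5) for a small enough $t_0$, and Lemma 2 applies.

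Suppose instead that $E$ is not strictly decreasing. Then either $E'>0$ somewhere or $E$ is constant on an interval. In both cases $E$ is non-decreasing on some interval $(x',\gamma)$ with $x'>0$. Choose $\eta$ so that $x_\eta>x'$, and apply Lemma 4(b). ∎

For equal loads, only the SINRs between the target and the optimum matter.

**Theorem 2:** Suppose $C$ satisfies C1-C3 and $\bar\gamma=\gamma$.

(a) If $E$ fails to be non-decreasing on $(x_\eta,\gamma)$, then $N(S)=\Theta(\log S)$.

(b) If $E$ is non-decreasing on $(x',\gamma)$ for some $x'\in(0,x_\eta)$, and $E\not\equiv1$ on $(x_\eta,\gamma)$, then
$$N(S)=\Omega\Big(\frac{(\log S)^{4/3}}{\log\log S}\Big)\quad\text{and}\quad N(S)=O(\log^2S).$$

(c) If $E\equiv1$ on $(x',\gamma)$ for some $x'\in(0,x_\eta)$, then $N(S)=\Theta(S)$.

For given $C$ and $\gamma$, these cases cover all but at most two values of $\eta$.

*Proof of Theorem 2:* The lower bounds come from Lemma 4, and the upper bound in (c) is Lemma 3(a). In (b), $\psi'$ is bounded away from zero on some subinterval of $(0,\epsilon)$, so Lemma 3(b) applies.

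In (a), $\psi$ is not convex on $(0,\epsilon)$. Hence, for some $b'\in(0,\epsilon)$, the chord slope $Q(r)=(\psi(r)-\psi(b'))/(r-b')$ fails to be non-decreasing on $(b',\epsilon)$. Choose a point $b$ in that interval with $Q'(b)<0$, that is, with $\psi'(b)<Q(b)$. Choose $m$ and $\kappa>1$ so that $\psi'(b)<m<\kappa^2m<Q(b)$. Then (5) holds for small $t_0$, and Lemma 2 applies.

The only uncovered values of $x_\eta$ are the left endpoints of the largest intervals $(x,\gamma)$ on which $E$ is non-decreasing and on which $E\equiv1$, respectively. ∎

*Remark 1:* For $C(x)=x^\alpha$ with $0<\alpha<1$, we have $\mathbf T(\mathbf u)=(1-\alpha)\mathbf u+\alpha\mathbf J(\mathbf u)$, which is geometric damping as in [11]. Lemmas 3(b) and 4(c) give $N(S)=\Theta(\log^2S)$. For $C(x)=x/(1+x)$, step 2 becomes the additively damped update $\mathbf f=\mathbf w\circ(\mathbf p+\mathbf{Fp}+\mathbf v)$, and Theorem 1 gives $N(S)=O(\log S)$. So the two usual ways of damping the power method differ in worst-case order.

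### C. The CDMA, Shannon and Piecewise Linear Rate Functions

We now return to arbitrary loads.

**Theorem 3:** Fix $0<\gamma\le\bar\gamma<\infty$ and $\eta\in(0,1)$.

(a) For M1, $N(S)=\Theta(S)$.

(b) For M2, where $x_\eta=(1+\gamma)^\eta-1$,
$$\lim_{S\to\infty}\frac{N(S)}{\log S}=\frac1B,\qquad B=\frac{x_\eta\log(\gamma/x_\eta)}{(1+x_\eta)\log(1+x_\eta)}-\log\frac1\eta>0.\tag{7}$$

(c) For M3, if $i<x_\eta<\gamma\le i+1$ for an integer $i\ge1$, then $N(S)=\Theta(\log^2S)$.

*Proof of Theorem 3:* Part (a) follows from Lemmas 3(a) and 4(d).

For (c), every piece of M3 after the first has intercept at least $1/10$, and $C<10$. Thus $E\le0.99$ on $(1,\infty)$. Since $x_\eta>1$, we get $\psi_g'\ge1/99$ on $(0,\epsilon)$ for all $g\ge\gamma$. Lemmas 3(b) and 4(c) now apply.

For (b), note that $B=B_\gamma(\epsilon)$, so the lower bound is Lemma 4(e). For the upper bound, fix $b\in(0,\epsilon)$ and $\lambda\in(0,1/2]$, and define
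$$V(k)=\max_je^{\lambda u_j(k+1)}(d_j(k)-b)_+.$$
Consider a link with $r=d_l(k+1)>b$. Put $q=\Lambda_l(r)$ and $\beta=1/\Lambda_l'(r)=E(\gamma_le^{-q})$, and take $\boldsymbol\pi$ from Lemma 1(c) for $(\mathbf u(k+1),l)$.

By (3) with $\mathbf u'=\mathbf u(k)$ and Jensen's inequality, $J_l(\mathbf u(k+1))-J_l(\mathbf u(k))\le\boldsymbol\pi^\top\mathbf d(k)$. Concavity of $\Lambda_l$ and (2) then give
$$\frac{r-d_l(k)}\beta\le\Lambda_l(r)-\Lambda_l(d_l(k))\le\boldsymbol\pi^\top\mathbf d(k)-d_l(k).$$
Equivalently,
$$r-b\le(1-\beta)(d_l(k)-b)+\beta\sum_j\pi_j(d_j(k)-b).$$
By (3) with $\mathbf u'=\mathbf 0$ and concavity of $x^\lambda$,
$$\sum_j\pi_je^{-\lambda u_j(k+1)}\le e^{-\lambda J_l(\mathbf u(k+1))}=e^{-\lambda(u_l(k+1)+q)}.$$
Combining the last two displays with the definition of $V(k)$ yields
$$e^{\lambda u_l(k+2)}(r-b)\le V(k)\,e^{\lambda r}\big(1-\beta+\beta e^{-\lambda q}\big).$$

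Since $E(x)\ge1/(1+x)$, we have $1-\beta\le\bar\gamma e^{-q}$. Therefore
$$\begin{aligned}\log(1-\beta+\beta e^{-\lambda q})&\le-\lambda q+(1-\beta)(e^{\lambda q}-1)\\&\le-\lambda\beta q+\tfrac12(1-\beta)\lambda^2q^2e^{\lambda q}\\&\le-\lambda\beta q+2\bar\gamma\lambda^2.\end{aligned}$$
By the monotonicity of (4), $\beta q-r=B_{\gamma_l}(r)\ge B_\gamma(b)$. Hence $V(k+1)\le V(k)e^{-\lambda(B_\gamma(b)-2\bar\gamma\lambda)}$. As $V(0)\le\Delta e^{\lambda\Delta}$, every network in $\mathcal N(S)$ satisfies, for all $k$,
$$\log\frac{\tau_*}{\tau(k)}\le b+\Delta\exp\Big(\lambda\big[\Delta-k(B_\gamma(b)-2\bar\gamma\lambda)\big]\Big).\tag{8}$$
For small $\lambda$, this gives $\limsup N(S)/\Delta\le1/(B_\gamma(b)-2\bar\gamma\lambda)$. Let $\lambda\to0$ and $b\to\epsilon$. ∎

*Remark 2:* Expanding (4) as $\epsilon\to0$ gives
$$B\sim\frac{\epsilon^2}2\Big(1-\frac{\log(1+\gamma)}\gamma\Big).$$
The speed is thus set by the relative gap between the Shannon rate and its CDMA approximation at the lowest optimal SINR.

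*Remark 3:* With equal loads, $\mathbf p_*$ does not depend on $C$. The CDMA problem can then be solved to any fixed relative accuracy by running the algorithm with M2. This reduces the worst-case count from $\Theta(S)$ to $O(\log S)$.

## IV. NUMERICAL EXAMPLES

Table I evaluates (7) for $\eta=1/2$. The last row is $(\log10)/(10B)$, the asymptotic number of iterations per decibel of peak SNR. The entries come from the formula and are not simulation results.

| Lowest optimal SINR $\gamma$ | $-10$ dB | $0$ dB | $10$ dB | $20$ dB |
|---|---|---|---|---|
| $B$ | 0.00729 | 0.0517 | 0.159 | 0.244 |
| Iterations per dB | 31.6 | 4.45 | 1.45 | 0.94 |

TABLE I: Worst-case cost of reaching half the optimal rate under M2.

With equal loads, M3 alone exhibits all three orders. If $\gamma=1$, the count is $\Theta(S)$ for every $\eta$. If $\gamma=2$, then $x_\eta$ crosses the first breakpoint at $\eta=10/19$, and the elasticity drops there from $1$ to $0.9$. Reaching 50% of the optimal rate therefore takes $\Theta(\log S)$ iterations in the worst case, while reaching 55% takes $\Theta(\log^2S)$.

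## V. CONCLUSIONS

We studied the worst-case speed of the Perron-Frobenius algorithm for max-min rate fairness, at fixed accuracy and with optimal SINRs in a fixed range. The convergence theory of [1] bounds the size of the elasticity, whereas logarithmic speed depends on its monotonicity. The exact order in Theorem 2(b) remains undetermined outside the affine and power-law cases. Our lower bounds use strongly directional interference, so geometric restrictions on the gains may allow smaller counts.

## APPENDIX

### A. Two Further Upper Bounds

*Proof of Lemma 3(a):* Let $\overline u(k)$ and $\underline u(k)$ be the largest and smallest entries of $\mathbf u(k)$, and let $\xi(k)=\overline u(k)-\underline u(k)$. By Lemma 1(b), $\xi(k)$ is non-increasing and $\bar d(k)\le\xi(k)\le\Delta$. Put
$$\mu(k)=\log\|\mathbf p_*\circ e^{\mathbf u(k)}\|,\qquad\sigma=\gamma/S,\qquad\sigma_l=\gamma_lv_l/p_{*l}\ge\sigma.$$
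Then $\mu(k)\in[\underline u(k),\overline u(k)]$. The number $e^{J_l(\mathbf u(k))}$ is a weighted mean of the $e^{u_j(k)}$ and $e^{\mu(k)}$, with weight $\sigma_l$ on the last. Since $p_l(k)\le Sv_l$, we also have
$$\sigma_l\ge\sigma e^{u_l(k)-\mu(k)}\quad\forall\,k.\tag{9}$$
By C2 and compactness, there is $c>0$ such that $|H_g(q)|\ge c|q|$ for $|q|\le1$ and $g\in[\gamma,\bar\gamma]$.

Fix $k$, and let $\xi=\xi(k+1)$ and $\zeta=\sigma(e^{\xi/2}-1)\le1$. Suppose first that $\mu(i)-\underline u(i)\ge\xi/2$ for some $i\in\{k,k+1\}$. Then $J_l(\mathbf u(i))\ge\underline u(i)+\log(1+\zeta)$ for every $l$. It follows that $\underline u(i+1)\ge\underline u(i)+c\zeta/2$.

Otherwise, $\overline u(i)-\mu(i)\ge\xi/2$ for both values of $i$. By (9), a link $l$ attaining $\overline u(k+1)$ has $\sigma_l\ge\sigma e^{\xi/2}$. Hence
$$J_l(\mathbf u(k))\le\overline u(k)+\log\big(1-\sigma_l(1-e^{-\xi/2})\big)\le\overline u(k)-\zeta,$$
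and so $\overline u(k+1)\le\overline u(k)-c\zeta$.

In both cases, $\xi(k+2)\le\xi(k)-c\zeta/2$. For each integer $j\ge1$, the number of indices $k$ with $\xi(k)\in(j\epsilon,(j+1)\epsilon]$ is therefore at most
$$2+\frac{4\epsilon}{c\sigma(e^{j\epsilon/2}-1)}.$$
Summing over $j\le\Delta/\epsilon$ gives $N(S)=O(\Delta+1/\sigma)=O(S)$. ∎

*Proof of Lemma 3(b):* Let $n=\lceil\Delta/b_0\rceil$, $h=(b_1-b_0)/n$, $\phi_s=b_1-sh$ and $\Phi(s)=\sum_{i=1}^s\phi_i$. Then $\Phi(0)=0$ and $\Phi(n)\ge\Delta$.

Put $\mathbf u(k)=\mathbf 0$ for $k<0$, and extend $\mathbf d$ accordingly. For negative $k$, we have $J_l(\mathbf u(k))\le u_l(k+1)+\psi_l(d_l(k))$ in place of (2). Define
$$Z(k)=\max_{l,\;0\le s\le n}\big[u_l(k)-u_l(k-s)-\Phi(s)\big]\in[0,\Delta].$$

Suppose that $k\ge0$ and that $Z(k+1)>0$ is attained at $(l,s)$. Then $0<s<n$. Comparison with $(l,s+1)$ at time $k+1$ gives $d_l(k-s)\le\phi_{s+1}$. The pair $(l,s-1)$ at time $k$ gives
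$$Z(k)-Z(k+1)\ge\phi_s-d_l(k).$$
Applying $J_l$ to $\mathbf u(k)\le\mathbf u(k-s)+\Phi(s)+Z(k)$ and using (2) gives
$$Z(k)-Z(k+1)\ge\psi_l(d_l(k))-\psi_l(\phi_{s+1}).$$
Use the first bound if $d_l(k)\le\phi_s-h/2$, and the second otherwise. In either case, $Z(k)-Z(k+1)\ge ch/2$.

Thus $Z(k)=0$ for $k=\lceil2\Delta/(ch)\rceil=O(\Delta^2)$. Taking $s=1$ then gives $\bar d(k-1)\le\phi_1\le\epsilon$. ∎

### B. Line Networks with Slow Convergence

We first build slow trajectories without noise and then realize them in $\mathcal N(S)$. For a stochastic matrix $\mathbf P$ with zero diagonal, define
$$J_l^P(\mathbf u)=\log\sum_jP_{lj}e^{u_j},\qquad T_l^P(\mathbf u)=u_l+H(J_l^P(\mathbf u)-u_l).$$
We say that link $l$ *hears* link $j$ with weight $P_{lj}$.

**Lemma 5:** Suppose that all entries of $\mathbf z(0),\mathbf z(1),\ldots$ lie in one interval of length $A$, and that $\|\mathbf z(k+1)-\mathbf T^P(\mathbf z(k))\|_\infty\le\delta$ for all $k$. Put $\delta'=e^{2A-\Delta}$. If $\mathbf J^P(\mathbf z(k))\ge\mathbf z(0)$ for all $k$, one may instead put $\delta'=e^{A-\Delta}$. If $\delta'\le1/2$, then some network in $\mathcal N(S)$ with all $\gamma_l=\gamma$ satisfies
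$$\bar d(k)\ge\frac{z_l(k+m)-z_l(k)-2(k+m)(\delta+3\delta')}m\tag{10}$$
for all $l$, all $k\ge0$ and all $m\ge1$.

*Proof of Lemma 5:* Add a constant so that $\min_lz_l(0)=0$. Take unit loads, $v_l=1$, and the constraints $p_l\le S$. Set
$$p_{*l}=Se^{-z_l(0)},\qquad\sigma_l=e^{z_l(0)-\Delta}\le\delta',\qquad F_{lj}=\frac{(1-\sigma_l)P_{lj}p_{*l}}{\gamma p_{*j}}.$$
Then $\|\mathbf p_*\|=1$ and every SINR at $\mathbf p_*$ equals $\gamma$, so (1) holds. The peak SNR is $S$, and $\mathbf u(0)=\mathbf z(0)$. Moreover,
$$e^{J_l(\mathbf u)-J_l^P(\mathbf u)}=1-\sigma_l+\sigma_le^{-J_l^P(\mathbf u)}\|\mathbf p_*\circ e^{\mathbf u}\|.$$
Since $\|\mathbf p_*\circ e^{\mathbf u}\|\le\max_je^{u_j}$, the last term is at most $\delta'$ at $\mathbf u=\mathbf z(k)$, under either definition of $\delta'$. Hence $|J_l-J_l^P|\le2\delta'$ at these points.

To make all cross gains positive, replace $\mathbf P$ in the definition of $\mathbf F$ by a nearby stochastic matrix with zero diagonal and positive off-diagonal entries. Condition (1) is unaffected. By uniform continuity on bounded sets, we can keep $|J_l-J_l^P|\le3\delta'$ at every $\mathbf z(k)$.

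As $H$ is $1$-Lipschitz and $\mathbf T$ is nonexpansive, $\|\mathbf u(k)-\mathbf z(k)\|_\infty\le k(\delta+3\delta')$. Now (10) follows from $u_l(k+m)-u_l(k)\le m\bar d(k)$. ∎

In the constructions below, the links are numbered $-1,0,1,\ldots$. Links $-1$ and $0$ hear only each other and keep a common constant value. Every other link hears only links to its left, so the line can be truncated after the link used in (10). In the *chain*, each link $j\ge1$ hears only link $j-1$.

*Proof of Lemma 4(a), (d) and (e):* Use the chain with $\mathbf z(k+1)=\mathbf T^P(\mathbf z(k))$, so that $\delta=0$. Fix $a>\epsilon$ and put $q=\Lambda(a)$.

For (a), let $A=\Delta/3$, end the chain at link $n=\lfloor A/q\rfloor$, and set $z_j(0)=A-qj_+$. By induction, $z_j(k)=z_j(0)+ak$ whenever $j\ge k$. Taking $l=n$ and $m=1$ in (10) gives $\bar d(n-1)\ge a-6ne^{-\Delta/3}$. This exceeds $\epsilon$ for large $S$, so $N(S)\ge n$.

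For (d) and (e), start from the step $z_j(0)=A$ for $j\le0$ and $z_j(0)=0$ for $j\ge1$.

In (d), choose $a$ close enough to $\epsilon$ that $H(a)=a$, and let $A=a$. The step then moves one link to the right in each iteration. Taking $l=k+1$ and $m=1$ gives $\bar d(k)\ge a-6(k+1)e^{2a}\gamma/S$. Hence $N(S)=\Omega(S)$.

In (e), let $A=\Delta-\sqrt\Delta$. Since $\mathbf z(1)\ge\mathbf z(0)$, the trajectory is non-decreasing. Therefore $\mathbf J^P(\mathbf z(k))\ge\mathbf z(k)\ge\mathbf z(0)$, and we may take $\delta'=e^{-\sqrt\Delta}$.

Put $\beta=H'(q)$, so that $B_\gamma(a)=\beta q-a$. Convexity of $H$ gives $H(s)\ge\beta s-B_\gamma(a)$. Thus, for $j\ge1$,
$$z_j(k+1)\ge(1-\beta)z_j(k)+\beta z_{j-1}(k)-B_\gamma(a).$$
By induction, for $j\ge0$,
$$z_j(k)\ge A\Pr[\mathrm{Bin}(k,\beta)\ge j]-kB_\gamma(a).\tag{11}$$

For an upper bound, let $\lambda=\Delta^{-1/2}$ and $\phi(t)=\lambda^{-1}\log(1+e^{\lambda t})$. We have $t_+\le\phi(t)\le t_++1/\lambda$, $0\le\phi'\le1$ and $0\le\phi''\le\lambda$. Since $H$ is convex and $1$-Lipschitz with $H(0)=0$,
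$$H(\phi(t+q)-\phi(t))\le a\phi'(t)+\lambda q^2\le\phi(t+a)-\phi(t)+\lambda q^2.$$
By monotonicity and induction, for $j\ge0$,
$$z_j(k)\le\phi(A+ak-qj)+k\lambda q^2.\tag{12}$$

Now choose
$$m=\lceil\Delta^{5/6}\rceil,\qquad n=\Big\lfloor\frac{A-am}{B_\gamma(a)}\Big\rfloor,\qquad l=\lfloor\beta n-\Delta^{2/3}\rfloor.$$
Chebyshev's inequality and (11) give $z_l(n)\ge am-O(\Delta^{2/3})$. Also $A+a(n-m)-ql=O(\Delta^{2/3})$, so (12) gives $z_l(n-m)=O(\Delta^{2/3})$. By (10), $\bar d(n-m)\ge a-O(\Delta^{-1/6})$, which exceeds $\epsilon$ for large $S$. Hence $\liminf N(S)/\Delta\ge1/B_\gamma(a)$. Let $a\to\epsilon$. ∎

*Proof of Lemma 4(b) and (c):* Put $q_0=\log(\gamma/x')$, and fix $a$ with $\epsilon<a<H(q_0)$. Fix a smooth function $\Phi$ that vanishes near $-\infty$, equals $1$ on $[0,\infty)$, and satisfies $0\le\Phi'\le a$, with $\Phi'=a$ on some interval. Let
$$\phi(t)=\frac\Delta5\,\Phi\Big(\frac{5t}\Delta\Big).$$
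Then $0\le\phi'\le a$ and $\phi''=O(1/\Delta)$, and $\phi'=a$ on an interval of negative numbers of length $\Theta(\Delta)$. Links $-1$ and $0$ keep the value $\Delta/5$. We construct networks along which the profile $\phi$ travels with a small error $\delta$.

*Power law.* Here $H(q)=\alpha q$ on $[0,q_0]$. On the chain, let $z_j(k)=\phi(t)$ with $t=k-j/\alpha$. Then $J_j^P-z_j=\phi'(t)/\alpha+O(1/\Delta)$, so $\delta=O(1/\Delta)$.

*Affine piece.* Here $e^{-H(q)}=1-\alpha+\alpha e^{-q}$ on $[0,q_0]$, and so $(1-\alpha)e^a<1$. The weights $\omega_i=\alpha(1-\alpha)^{i-1}$, $i\ge1$, satisfy
$$\sum_i\omega_ie^{i\theta}=\frac\alpha{e^{-\theta}-(1-\alpha)}=e^{\Lambda(\theta)}\qquad(0\le\theta\le a).$$
Let link $j\ge1$ hear link $j-i$ with weight $\omega_i$, assigning all weights with $i\ge j$ to link $0$. Put $z_j(k)=\phi(t)$ with $t=k-j$, and let $\theta=\phi'(t)$. Then
$$e^{J_j^P-z_j}=\sum_i\omega_ie^{\phi(t+i)-\phi(t)}=e^{\Lambda(\theta)}+O\Big(\frac1\Delta\sum_i\omega_ii^2e^{ai}\Big).$$
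The last series converges. Hence both $T_j^P-z_j$ and $z_j(k+1)-z_j(k)$ equal $\theta+O(1/\Delta)$, and again $\delta=O(1/\Delta)$.

*Non-decreasing elasticity.* Here $H$ is concave on $[0,q_0]$. Let $n=\lceil\Delta^{1/3}\rceil$, and define
$$\omega_i=\frac1Z\min_{0\le q\le q_0}e^{iq-nH(q)}\quad(1\le i\le n),\qquad H_n(q)=-\frac1n\log\sum_{i=1}^n\omega_ie^{-iq},$$
where $Z$ makes the weights sum to one.

Fix $q\in[0,q_0]$. Every term $Z\omega_ie^{-iq}$ is at most $e^{-nH(q)}$. Let $s\in(0,1]$ be a supergradient at $q$ of $H$ restricted to $[0,q_0]$, and take $i=\lceil ns\rceil$. For every $q'\in[0,q_0]$,
$$iq'-nH(q')\ge iq-nH(q)+(i-ns)(q'-q)\ge iq-nH(q)-q_0.$$
It follows that $e^{-q_0}\le Ze^{n(H(q)-H_n(q))}\le n$. Comparing with the case $q=0$, we get
$$|H(q)-H_n(q)|\le(q_0+\log n)/n\qquad(0\le q\le q_0).\tag{13}$$
Also $H_n(0)=0$ and $H_n'\ge1/n$. For large $S$, the inverse $H_n^{-1}$ therefore maps $[0,a]$ into $[0,q_0]$ and is $n$-Lipschitz.

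For $h\ge0$, let link $(h+1)n$ hear link $hn+i-1$ with weight $\omega_i$, for $1\le i\le n$. Let every other positive link hear its left neighbor. With $t=k-hn$, $\theta=\phi'(t)$ and $q=H_n^{-1}(\theta)$, put
$$z_{hn+i}(k)=\phi(t)-iq\qquad(0\le i<n).$$
For $j=hn+i$ with $1\le i<n$, we have $J_j^P-z_j=q$. For $j=(h+1)n$, we have
$$J_j^P-z_j=\phi(t)+q-n\theta-\phi(t-n)=q+O(n^2/\Delta).$$
In both cases, $z_j(k+1)-z_j(k)=\theta+O(n^2/\Delta)$. By (13), $H(q)=\theta+O((\log n)/n)$. Hence $\delta=O(\Delta^{-1/3}\log\Delta)$.

*Conclusion.* In all three constructions, the entries lie in an interval of length $A=2\Delta/5$ for large $S$, so $\delta'=e^{-\Delta/5}$. Each line contains links with $z_l(k)=\phi(k-s_l)$, where the delays $s_l$ run through an arithmetic progression starting at $0$ with step $o(\Delta)$.

Let $m=\Theta(\Delta)$ be half the length of the interval on which $\phi'=a$, rounded down. For every $k$, one of these links satisfies $z_l(k+m)-z_l(k)=am$. By (10),
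$$\bar d(k)\ge a-2(1+k/m)(\delta+3\delta').$$
For a small constant $c>0$, this exceeds $\epsilon$ up to $k=c\Delta^2$ in the first two constructions, and up to $k=c\Delta^{4/3}/\log\Delta$ in the third. ∎
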